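# Sharp limits of kNN local linear estimation of the conditional density and mode for functional spatial data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The double kNN local linear estimator of a conditional density fits a line in the distance to the target curve. It uses $L$ neighbors of the curve and $\delta$ neighbors of the response. We determine its worst-case uniform error over models with Hölder exponents $\varpi_1$ in the curve and $\varpi_2$ in the response. The bounds hold simultaneously for all pairs with $L/n$ and $\delta/n$ small and $L\delta\ge n^{1+\eta}$. The upper bounds allow strongly mixing fields with sufficiently fast polynomial decay. For Gaussian curves in a Hilbert space, with eigenvalues of order $k^{-2H-1}$ and at almost every target, the density and mode estimators can be tuned in this range to be consistent for all such models if and only if $\varpi_1>1/(1+H)$. For Brownian motion the threshold is $2/3$. For independent data with a finite small-ball exponent $\gamma$, and with no lower bound on the marginal density of the response, the best uniform rate for the density is $(\log n/n)^{1/(3+2\gamma/\varpi_1+1/\varpi_2)}$. The dimension is thus paid for twice.

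**Keywords:** k nearest neighbors; local linear estimation; spatial functional data; conditional density; conditional mode; lower bounds

**Mathematics Subject Classification:** 62G07, 62G20, 62R10, 60G15

## 1. Introduction

Local linear fitting and nearest neighbor bandwidths are two standard refinements of the kernel method for functional data (Ferraty and Vieu [2]). Barrientos-Marin et al. [3] proposed a local linear fit on one scalar locating function, and Demongeot et al. [4] applied it to conditional densities. Kara et al. [5] obtained rates that are uniform in the number of neighbors. Almanjahie et al. [6] combined the two refinements. For recent work on spatial kNN regression, see Bouka [7].

Alshahrani et al. [1] studied the combined estimator on a mixing random field. With $\zeta$ the small-ball function at the target curve, their Theorem 3.1 states the uniform rate

$$\zeta^{-1}(L/n)^{\varpi_1}+(\delta/n)^{\varpi_2}+\sqrt{\frac{n\log n}{L\delta}}. \tag{1.1}$$

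We ask how far this rate can be improved or extended. Two features of their construction decide the answer.

The first is that their expansion [1, Eq (2.4)] is linear in the distance itself. This choice violates the balance condition imposed on the locating function in [3]. For Gaussian curves, most of the $L$ neighbors lie in a thin shell of radius $h$ and thickness $\sigma\ll h$, and the fit extrapolates from this shell to its center. We show that the worst-case bias then has the exact order $h\sigma^{\varpi_1-1}$ instead of $h^{\varpi_1}$. This produces a sharp consistency threshold that the local constant estimator does not have.

The second is that the neighbors of a response value are counted in the whole sample. A response value may be likely given the target curve and yet rare overall. We find the exact resulting bias, which involves the small-ball function. Consequently, (1.1) fails without a lower bound on the marginal density of the response.

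Several earlier results are close to ours. In finite dimension, Okuno and Shimodaira [8] and Cao et al. [9] showed that extrapolation in the distance attains optimal rates, under conditions that keep the weights bounded. Stone [10] already trimmed local linear weights to obtain universal consistency. The large bias of kNN density estimators at low density is known from Mack and Rosenblatt [11]. Mas [12] described the boundary layer of Gaussian small balls. The lower bounds of Mas [12] and Meister [13] apply to all estimators, so they cannot detect the losses found here. Other routes to bias reduction for functional data appear in [14–16]. To our knowledge, neither the threshold nor a two-sided bound for this estimator was known.

The main technical step is a covariance inequality on small Gaussian balls (Lemma 3.4). It shows that a Lipschitz functional has covariance $O(\sigma)$ with any bounded function of the distance, although it may oscillate by order $h$ on the ball.

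Section 2 defines the estimator. Section 3 contains the results for the density and the mode, Section 4 gives examples, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2. Models and estimator

### 2.1. The spatial framework

Let $(Z_{\mathbf i},W_{\mathbf i})$, $\mathbf i\in\mathbb Z^M$, be a strictly stationary field with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. It is observed on a rectangle with sides $\mathbf n=(n_1,\dots,n_M)$, and $n=n_1\cdots n_M$. As in [1, Eq (2.1)], the strong mixing coefficient between finite sets of sites $I$ and $I'$ is at most

$$\min(|I|,|I'|)\,\Phi(\operatorname{dist}(I,I')),\qquad \Phi\downarrow0 .$$

Let $r_n$ be the least positive integer with $\Phi(r_n)\le n^{-6}$, and put $\ell_n=r_n^M\log n$. For an independent field, $\ell_n=\log n$.

Fix $z\in\mathcal F$ and a compact interval $\mathcal S$ with nonempty interior. Write $R=d(Z,z)$ and $\zeta(h)=\mathbb P(R\le h)$, and let $f(w|x)$ be the conditional density of $W$ given $Z=x$.

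A statement holds *almost completely* (a.co.) if its failure probabilities are summable over $\mathbf n\in\mathbb N^M$. Ours will be $O(n^{-2})$. The positive constants $c,C$ may change from line to line and never depend on $n,L,\delta$.

### 2.2. The estimator

Let $h_L$ be the $L$-th smallest $R_{\mathbf i}$, and let $b_\delta(w)$ be the $\delta$-th smallest $|W_{\mathbf i}-w|$. Given kernels $K$ and $G$, put $G_b=b^{-1}G(\cdot/b)$. The estimator $\tilde f(w|z)$ is the intercept $a$ in

$$\min_{a,a'}\sum_{\mathbf i}\big(G_{b_\delta(w)}(w-W_{\mathbf i})-a-a'R_{\mathbf i}\big)^2K(R_{\mathbf i}/h_L). \tag{2.1}$$

This is [1, Eq (2.5)] with both locating functions equal to $d$. The mode estimator $\tilde\theta(z)$ is any maximizer of $\tilde f(\cdot|z)$ on $\mathcal S$.

Fix $\eta\in(0,1)$ and a small $\eta_0>0$. We consider all pairs in

$$\mathcal A_n=\{(L,\delta):\ L\le\eta_0n,\ \ \delta\le\eta_0n,\ \ L\delta\ge n^{1+\eta}\}.$$

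A lower bound on $L\delta$ is natural. Suppose that $\delta\ge2$, there are no ties, and an interval contains $(L+1)\delta$ responses. Then some $\delta$ consecutive ones come from curves outside the $L$ nearest, and $\tilde f$ vanishes at their midpoint.

## 3. Exact errors of the kNN estimators

### 3.1. The conditional density estimator

We use the following hypotheses.

- **(A1):** One of the following holds.
  - **(A1F)** $\zeta$ is continuous and $\zeta(0)=0$. Near $0$ it is absolutely continuous, with $\zeta'(h)\asymp h^{\gamma-1}$ for some $\gamma>0$.
  - **(A1G)** $\mathcal F$ is a separable Hilbert space with its norm distance. The curve $Z$ is centered Gaussian, and its covariance $\Gamma$ has eigenvectors $e_k$ and ordered eigenvalues $\lambda_k\asymp k^{-2H-1}$, $H>0$. The target is $z=\sum_k\sqrt{\lambda_k}\,\xi_ke_k$, with $\sum_{k\le J}\xi_k^2=O(J)$.
- **(A2):** For some $B>0$ and $\varpi_1,\varpi_2\in(0,1]$, and all $x,x',w,w'$,
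$$|f(w|x)-f(w'|x')|\le B\big(d(x,x')^{\varpi_1}+|w-w'|^{\varpi_2}\big).$$
- **(A3):** $K$ is supported on $[0,1]$, where it is nonincreasing and $K(t)\asymp(1-t)^q$ for some $q\ge0$. The kernel $G$ is a continuous even density, supported on $[-1,1]$ and nonincreasing on $[0,1]$.
- **(A4):** $\ell_n\le n^{\eta/2}$ for large $n$.

**Remark 3.1.** *On the hypotheses.* Case (A1F) is of the kind covered by condition (A1) of [1]. That condition excludes (A1G), where $\zeta(th)/\zeta(h)\to0$ for $t<1$. The requirement on $z$ in (A1G) holds for almost every curve and on the whole Cameron–Martin space. Condition (A2) implies that $f$ is bounded. Condition (A3) covers the two quadratic kernels used in [1, Section 4]. Condition (A4) holds if $\Phi(r)=O(r^{-\vartheta})$ with $\vartheta>12M/\eta$.

We do not need the pair condition (A2) of [1]. As printed, its exponent exceeds $2$, which no mixing field can satisfy as $\zeta(h)\to0$. With exponent $2$, independent fields satisfy it.

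Under (A1F), put

$$\varepsilon_n(L,\delta)=\Big(\frac Ln\Big)^{\varpi_1/\gamma}+\Big(\frac\delta n\Big)^{1/(1+\gamma/\varpi_1+1/\varpi_2)}+\sqrt{\frac{n\ell_n}{L\delta}}. \tag{3.1}$$

Under (A1G), put

$$\varepsilon_n(L,\delta)=\Big(\log\frac nL\Big)^{1-(1+H)\varpi_1}+\Big(\log\frac n\delta\Big)^{-H\varpi_1}. \tag{3.2}$$

**Theorem 3.1.** *Assume (A1)–(A4), with $\eta_0$ small enough. Then, a.co., for all $(L,\delta)\in\mathcal A_n$,*

$$\sup_{w\in\mathbb R}|\tilde f(w|z)-f(w|z)|\le C\varepsilon_n(L,\delta).$$

**Theorem 3.2.** *Fix a design satisfying (A1), kernels satisfying (A3), and exponents $\varpi_1,\varpi_2\in(0,1]$. There is a single conditional density, satisfying (A2) for some $B$, such that for small $\eta_0$, a.co., for all $(L,\delta)\in\mathcal A_n$,*

$$\sup_{w\in\mathcal S}|\tilde f(w|z)-f(w|z)|\ge c\,\varepsilon_n(L,\delta).$$

*Under (A1G), this holds for every field with this one-site law that satisfies (A4). Under (A1F), it holds for the independent field.*

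The lower bound is simultaneous in $(L,\delta)$. It therefore applies to any selection rule with values in $\mathcal A_n$, including one that knows $f$.

**Corollary 3.1.** *In the setting of Theorem 3.2, let $\varepsilon_n^*$ be the smallest uniform error over $\mathcal A_n$. The following hold a.co.*

*(a) Under (A1F), if $\eta<2/(3+2\gamma/\varpi_1+1/\varpi_2)$, then*
$$\varepsilon_n^*\asymp(\log n/n)^{1/(3+2\gamma/\varpi_1+1/\varpi_2)}.$$

*(b) Under (A1G), $\varepsilon_n^*\asymp(\log n)^{1-(1+H)\varpi_1}$ if $\varpi_1>1/(1+H)$, and $\varepsilon_n^*\ge c$ otherwise.*

*These choices of $(L,\delta)$ give the same upper bounds, when $\varepsilon_n^*\to0$, for every model satisfying (A2).*

*Proof.* If (3.1) is at most $t$, then $L\le nt^{\gamma/\varpi_1}$, $\delta\le nt^{1+\gamma/\varpi_1+1/\varpi_2}$ and $n\log n\le t^2L\delta$. Hence $nt^{3+2\gamma/\varpi_1+1/\varpi_2}\ge\log n$. Taking equality in the three constraints, up to rounding, attains this order. In (b), use $1\le\log(n/L)\le\log n$ for the lower bound, and take $L=\delta=\lceil n^{(1+\eta)/2}\rceil$ for the upper bound. ∎

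The theorems rest on the lemmas below, which are proved in the Appendix. Define $\rho(u)=\zeta^{-1}(e^{-u})$ and

$$(\sigma(u),\kappa(u))=\begin{cases}(e^{-u/\gamma},\,1)&\text{under (A1F)},\\ (u^{-H-1},\,u)&\text{under (A1G)}.\end{cases}$$

Let $\Delta$ be the inverse of $\Lambda(t)=t^{1+1/\varpi_2}\zeta(t^{1/\varpi_1})$. Since $\Lambda(t)/t$ increases, $\Delta(Cx)\le C\Delta(x)$ for $C\ge1$.

**Lemma 3.1.** *Under (A1), for large $u$ the function $\rho$ is locally Lipschitz, $\rho\asymp\kappa\sigma$, and $-\rho'\asymp\sigma$ almost everywhere. Moreover, $\Delta(\delta/n)$ has the order of the second term of (3.1) or (3.2), respectively.*

Let $\mathbb P_n$ be the empirical measure.

**Lemma 3.2.** *Under (A1) and (A2), there is an event $\mathcal E_n$ of probability $1-O(n^{-2})$ on which*

$$|\mathbb P_n(E)-\mathbb P(E)|\le C\Big(\sqrt{\mathbb P(E)\ell_n/n}+\ell_n/n\Big)$$

*for all sets $E=\{R\le r,\ W\in I\}$, where $r\le\infty$ and $I$ is an interval.*

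From now on we work on $\mathcal E_n$, with $n$ large and $(L,\delta)\in\mathcal A_n$. Since $L,\delta\ge n^\eta$, Lemma 3.2 and (A4) give, for every $w$,

$$\frac L{2n}\le\zeta(h_L)\le\frac{2L}n,\qquad \frac\delta{2n}\le\mathbb P\big(|W-w|\le b_\delta(w)\big)\le\frac{2\delta}n. \tag{3.3}$$

In particular, $b_\delta(w)\ge c\delta/n$. Write

$$h=h_L,\quad u=-\log\zeta(h),\quad\sigma=\sigma(u),\quad\kappa=\kappa(u),\quad v=\sqrt{n\ell_n/(L\delta)}\le n^{-\eta/4}.$$

Then $|u-\log(n/L)|\le\log2$, and

$$\varepsilon_n\asymp\kappa\sigma^{\varpi_1}+\Delta(\delta/n)+\kappa v.$$

Let $\mathbb P_h$ and $\mathbb E_h$ refer to a fresh copy of $(Z,W)$ conditioned on $R\le h$, with all data-dependent quantities held fixed. For $r\le h$, put

$$Y(r)=(h-r)/\sigma,\qquad U(r)=-\log\zeta(r)-u.$$

Under $\mathbb P_h$, the depth $U(R)$ is standard exponential.

**Lemma 3.3.** *Under (A1)–(A4), the weight of site $\mathbf i$ in (2.1) is $\omega_{\mathbf i}=\Omega(R_{\mathbf i})/(n\zeta(h))$, where $\Omega$ vanishes beyond $h$ and has these properties.*

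*(i) Uniformly in $w$ and $b\ge c\delta/n$,*
$$\sum_{\mathbf i}\omega_{\mathbf i}G_b(w-W_{\mathbf i})=\mathbb E_h[\Omega(R)G_b(w-W)]+O(\kappa v).$$

*(ii) $\mathbb E_h\Omega=1+O(\kappa v)$ and $|\Omega|\le C\kappa(1+Y)^{q+1}$.*

*(iii) $\Omega\ge c\kappa$ wherever $U\ge A$. The integer $A$ and this constant $c$ depend only on the design and on $K$.*

**Lemma 3.4.** *Assume (A1), and let $0<\varpi\le1$ and $p\ge0$. Suppose that $|g(x)-g(x')|\le d(x,x')^\varpi$ and $|\varphi|\le(1+Y)^p$ on $[0,h]$. Then, for all small $h$,*

$$|\operatorname{Cov}_h(g(Z),\varphi(R))|\le C_p\,\sigma^\varpi .$$

*Proof of Theorem 3.1.* Let $b=b_\delta(w)$ and $g(x)=(f(\cdot|x)*G_b)(w)$. This function is bounded and $\varpi_1$-Hölder. By Lemma 3.3,

$$\tilde f(w|z)=\mathbb E_hg+\operatorname{Cov}_h(g,\Omega)+O(\kappa v).$$

Now $|\mathbb E_hg-g(z)|\le Bh^{\varpi_1}\le C\kappa\sigma^{\varpi_1}$, so Lemma 3.4 gives

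$$\tilde f(w|z)=(f(\cdot|z)*G_{b_\delta(w)})(w)+O(\kappa\sigma^{\varpi_1}+\kappa v). \tag{3.4}$$

Let $t=|g(z)-f(w|z)|$. Then $t\le Bb^{\varpi_2}$, and $f(w_0|z)\ge t$ for some $w_0\in[w-b,w+b]$. By (A2), this window contains an interval of length $(t/4B)^{1/\varpi_2}$ on which $f(\cdot|x)\ge t/2$ whenever $d(x,z)\le(t/4B)^{1/\varpi_1}$. Thus (3.3) gives $2B\Lambda(t/4B)\le2\delta/n$, and $t\le C\Delta(\delta/n)$. ∎

*Proof of Theorem 3.2.* The estimator is equivariant under affine changes of the response, so we may choose $\mathcal S$ freely.

*The model.* For integers $m\ge m_0$, with $m_0$ large, define

$$a_m(r)=\sigma(m)^{\varpi_1}\big(\min\{t,1-t\}\big)_+,\qquad t=-\log\zeta(r)-m,$$

and $a_m(0)=0$. By Lemma 3.1,

$$|a_m(r)-a_m(r')|\le C\min\{\sigma(m)^{\varpi_1},\ \sigma(m)^{\varpi_1-1}|r-r'|\}\le C|r-r'|^{\varpi_1}.$$

At most one $a_m$ is nonzero at any point. Hence every sum of the $a_m$ with bounded coefficients is $\varpi_1$-Hölder.

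Put $N=A+3$ and $m^*=\lceil u+A\rceil$. For small $\eta_0$ we have $u\ge m_0$. The function $a_{m^*}$ is supported in $\{A\le U\le A+2\}$, so Lemma 3.3(iii) gives

$$\mathbb E_h[\Omega a_{m^*}]\ge c\kappa\sigma^{\varpi_1},\qquad \mathbb E_h[\Omega a_m]\ge0\ \ (m\ge m^*),\qquad a_m=0\text{ on }[0,h]\ \ (m\le m^*-N). \tag{3.5}$$

For $0\le l<N$, let $\mu_l$ be the sum of the $a_m$ over $m\equiv l \pmod N$, and let $\mu_N=0$. Put $w_l=4l+4$. Fix a smooth function $0\le\pi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. With $r=d(x,z)$, set

$$f(w|x)=c_0\,\pi(w)\big(|w|^{\varpi_2}-r^{\varpi_1}\big)_++c_0\sum_{l=0}^N\pi(w-w_l)\big(1+\mu_l(r)\big)+c(x)\pi(w+4). \tag{3.6}$$

Here $c(x)$ makes the integral equal to one, and $c_0>0$ is so small that $c(x)\ge0$. This model satisfies (A2). Take $\mathcal S=[-1,4N+5]$, and denote the uniform error on $\mathcal S$ by $\mathrm{Err}$.

*Extrapolation bias.* Choose $l\equiv m^*\pmod N$. For small $\eta_0$, (3.3) gives $b_\delta(w_l)\le1$. Lemma 3.3 and (3.5) then yield

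$$\mathrm{Err}\ge\tilde f(w_l|z)-c_0=c_0\mathbb E_h[\Omega\mu_l]+O(\kappa v)\ge c\kappa\sigma^{\varpi_1}-C\kappa v. \tag{3.7}$$

*Response bias.* Let $b=b_\delta(0)$, which is at most $1$ for small $\eta_0$. By (3.6), $\mathbb P(|W|\le b)\le2c_0\Lambda(b^{\varpi_2})$. So (3.3) forces $b^{\varpi_2}\ge c\Delta(\delta/n)$. Also $f(0|z)=0$, while $(f(\cdot|z)*G_b)(0)$ is a positive constant times $b^{\varpi_2}$. By (3.4),

$$\mathrm{Err}\ge c\Delta(\delta/n)-C(\kappa\sigma^{\varpi_1}+\kappa v). \tag{3.8}$$

*Conclusion.* Together, (3.7) and (3.8) give $\varepsilon_n\le C(\mathrm{Err}+\kappa v)$. Under (A1G), $\kappa v=o(\Delta(\delta/n))$ uniformly on $\mathcal A_n$, which finishes the proof. The same is true under (A1F) when $\delta>n^{1-\eta/8}$, because $\Delta(\delta/n)\ge\delta/n$. The next lemma covers the remaining pairs. ∎

**Lemma 3.5.** *Assume (A1F) and (A3), and let the field be independent with conditional density (3.6). Then, a.co., $\mathrm{Err}\ge cv$ for all $(L,\delta)\in\mathcal A_n$ with $\delta\le n^{1-\eta/8}$.*

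**Remark 3.2.** *The source of each loss.* Suppose that $b_\delta(w)$ is replaced by the fixed bandwidth $\delta/n$, or that the marginal density of $W$ is bounded below on a neighborhood of $\mathcal S$. Then (3.4) gives the response bias $(\delta/n)^{\varpi_2}$ on $\mathcal S$, as in (1.1). The proof in [1] takes $b_\delta\asymp\delta/n$, and this is the step that fails for (3.6).

If the slope in (2.1) is set to zero, the proof of Lemma 3.3 gives nonnegative weights with no factor $\kappa$. The first term of the error is then $O(h^{\varpi_1})$. Under (A1G), the local constant estimator therefore attains $(\log n)^{-H\varpi_1}$ for every $\varpi_1\in(0,1]$.

### 3.2. The conditional mode estimator

We add a flatness condition, which plays the role of (A10) in [1].

- **(A5):** For some $\theta(z)\in\mathcal S$ and $j\ge2$, we have $f(\theta(z)|z)-f(w|z)\ge c|w-\theta(z)|^j$ on $\mathcal S$.

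Under (A1G), put

$$s(u)=\min\{1,\,u^{(1-(1+H)\varpi_1)/j}\},\qquad s_L=s(\log(n/L)).$$

**Theorem 3.3.** *(a) Assume (A1)–(A5), with $\eta_0$ small enough. Then, a.co., for all $(L,\delta)\in\mathcal A_n$,*

$$|\tilde\theta(z)-\theta(z)|^j\le C\begin{cases}(L/n)^{\varpi_1/\gamma}+(\delta/n)^{\varpi_2}+\sqrt{n\ell_n/(L\delta)}&\text{under (A1F)},\\ s_L^{\,j}+(\delta/n)^{\varpi_2}&\text{under (A1G)}.\end{cases}$$

*(b) Assume (A1G) and (A3), and let $j$ be even. There is a model satisfying (A2) and (A5) in which all the densities $f(\cdot|x)$ are smooth and strictly unimodal, with one common mode. For every field with this one-site law that satisfies (A4), and for small $\eta_0$, a.co.,*

$$|\tilde\theta(z)-\theta(z)|\ge c\,s_L\quad\text{for all }(L,\delta)\in\mathcal A_n\text{ with }\delta/n\le\eta_0s_L .$$

If $\varpi_1\le1/(1+H)$, then $s_L=1$ and the mode estimator fails for every pair in $\mathcal A_n$. This happens even though the true mode does not depend on the curve. Above the threshold, the two bounds match when $\delta\le n^{1-\eta}$. The proof is in the Appendix.

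## 4. Applications

### 4.1. Gaussian curves

Fractional Brownian motion with index $H$ has eigenvalues of order $k^{-2H-1}$ in $L^2[0,1]$ (Bronski [17]). Integrated Brownian motion corresponds to $H=3/2$. Corollary 3.1 and Remark 3.2 give Table 1.

**Table 1.** Uniform rates for the density at almost every target curve.

| Curves | Threshold for $\varpi_1$ | Best local linear rate above it | Local constant rate |
|---|---|---|---|
| Brownian | $2/3$ | $(\log n)^{1-3\varpi_1/2}$ | $(\log n)^{-\varpi_1/2}$ |
| Fractional Brownian | $1/(1+H)$ | $(\log n)^{1-(1+H)\varpi_1}$ | $(\log n)^{-H\varpi_1}$ |
| Integrated Brownian | $2/5$ | $(\log n)^{1-5\varpi_1/2}$ | $(\log n)^{-3\varpi_1/2}$ |

The linear fit costs exactly a factor $(\log n)^{1-\varpi_1}$ relative to the last column. In particular, the order is unchanged for Lipschitz models.

Inequality (3.7) and Theorem 3.3(b) do not use Lemma 3.4. They therefore hold for any Gaussian law on a separable Banach space with $-\log\zeta(h)\asymp h^{-1/H}$. An example is Brownian motion with the supremum norm and $z=0$.

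### 4.2. A principal component semi-metric

The ozone study in [1] uses four principal components. Treat these directions as fixed, and suppose that the scores have a density bounded above and below near the target. Then (A1F) holds with $\gamma=4$.

Take independent data and $\varpi_1=\varpi_2=1$. Optimizing (1.1) suggests the rate $(\log n/n)^{1/7}$. In model (3.6), that tuning has error of order $(\log n/n)^{1/42}$. For $\eta<1/6$, the best pair in $\mathcal A_n$ gives $(\log n/n)^{1/12}$. A fixed response bandwidth restores the exponent $1/7$.

## 5. Conclusions

We have found the worst-case order of the uniform error of (2.1), simultaneously over $\mathcal A_n$. Counting response neighbors in the whole sample doubles the contribution of the dimension to the density rate when the marginal density may vanish. Fitting a line in the distance creates the consistency threshold $1/(1+H)$ for Gaussian curves, for both the density and the mode.

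The following cases are not settled here.

- Locating functions other than the distance, in particular the balanced ones of [3].
- The upper bound for Gaussian curves in non-Hilbert norms, which needs an analogue of Lemma 3.4.
- Pairs for which $L\delta/n$ grows more slowly than every power of $n$.

## References

1. F. Alshahrani, W. Bouabsa, I. M. Almanjahie, M. K. Attouch, kNN local linear estimation of the conditional density and mode for functional spatial high dimensional data, *AIMS Math.*, **8** (2023), 15844–15875.
2. F. Ferraty, P. Vieu, *Nonparametric functional data analysis*, New York: Springer, 2006.
3. J. Barrientos-Marin, F. Ferraty, P. Vieu, Locally modelled regression and functional data, *J. Nonparametr. Stat.*, **22** (2010), 617–632.
4. J. Demongeot, A. Laksaci, F. Madani, M. Rachdi, Functional data: local linear estimation of the conditional density and its application, *Statistics*, **47** (2013), 26–44.
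5. L. Kara, A. Laksaci, M. Rachdi, P. Vieu, Data-driven kNN estimation in nonparametric functional data analysis, *J. Multivariate Anal.*, **153** (2017), 176–188.
6. I. M. Almanjahie, Z. Kaid, A. Laksaci, M. Rachdi, Estimating the conditional density in scalar-on-function regression structure: k-N-N local linear approach, *Mathematics*, **10** (2022), 902.
7. S. Bouka, Spatial functional k-nearest-neighbour regression under polynomial dependence, arXiv:2610.02921.
8. A. Okuno, H. Shimodaira, Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate, *NeurIPS*, 2020.
9. R. Cao, A. Okuno, K. Nakagawa, H. Shimodaira, Improving nonparametric classification via local radial regression with an application to stock prediction, arXiv:2112.13951.
10. C. J. Stone, Consistent nonparametric regression, *Ann. Statist.*, **5** (1977), 595–620.
11. Y. P. Mack, M. Rosenblatt, Multivariate k-nearest neighbor density estimates, *J. Multivariate Anal.*, **9** (1979), 1–15.
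12. A. Mas, Lower bound in regression for functional data by representation of small ball probabilities, *Electron. J. Stat.*, **6** (2012), 1745–1778.
13. A. Meister, Optimal classification and nonparametric regression for functional data, *Bernoulli*, **22** (2016), 1729–1744.
14. F. Ferraty, S. Nagy, Scalar-on-function local linear regression and beyond, *Biometrika*, **109** (2022), 439–455.
15. M. Jirak, A. Kneip, A. Meister, M. Pahl, Nonparametric local polynomial regression for functional covariates, arXiv:2504.05819.
16. M. Birke, T. Greger, Bias reduction for nonparametric estimators applied to functional data analysis, arXiv:2511.16389.
17. J. C. Bronski, Small ball constants and tight eigenvalue asymptotics for fractional Brownian motions, *J. Theoret. Probab.*, **16** (2003), 87–100.
18. C. Borell, Convex measures on locally convex spaces, *Ark. Mat.*, **12** (1974), 239–252.
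19. H. J. Brascamp, E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.*, **22** (1976), 366–389.
20. S. J. Montgomery-Smith, The distribution of Rademacher sums, *Proc. Amer. Math. Soc.*, **109** (1990), 517–522.

## Appendix

### Proof of Lemma 3.1

Under (A1F), use $\zeta(h)\asymp h^\gamma$ and $-\rho'=e^{-u}/\zeta'(\rho)$.

Under (A1G), put $a=2H+1$. For large $t$,

$$-\log\mathbb Ee^{-tR^2}=\frac12\sum_k\log(1+2t\lambda_k)+\sum_k\frac{t\lambda_k\xi_k^2}{1+2t\lambda_k}\asymp t^{1/a}.$$

Indeed, the first sum has this order, and the second is $O(t^{1/a})$ by summation by parts. Next,

$$\mathbb Ee^{-tR^2}-e^{-th^2}\le\zeta(h)\le e^{th^2}\,\mathbb Ee^{-tR^2}.$$

Take $t$ to be a large multiple of $h^{-2a/(a-1)}$ on the left and a small multiple on the right. This gives $-\log\zeta(h)\asymp h^{-1/H}$, so $\rho(u)\asymp u^{-H}$.

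Gaussian measures are log-concave [18]. Hence $-\log\zeta$ is convex and decreasing, and so is its inverse $\rho$. For a large constant $D$, convexity gives

$$cu^{-H-1}\le\frac{\rho(u)-\rho(Du)}{(D-1)u}\le-\rho'(u)\le\frac{2\rho(u/2)}u\le Cu^{-H-1}.$$

In both cases, the order of $\Delta$ follows from the estimate for $\zeta$. ∎

### Proof of Lemma 3.2

Fix $E$, and split the sites into at most $r_n^M$ residue classes modulo $r_n$. Enumerate one class, and let $I_1,I_2,\dots$ be the corresponding indicators of $E$. The mixing condition gives

$$\mathbb E\big|\mathbb P(I_k=1\mid I_1,\dots,I_{k-1})-\mathbb P(E)\big|\le2\Phi(r_n).$$

By sequential coupling, a class of size $n'$ agrees with independent indicators outside an event of probability $2n'\Phi(r_n)$. Bernstein's inequality bounds the centered sum of the latter by $C(\sqrt{n'\mathbb P(E)\log n}+\log n)$, outside probability $2n^{-6}$. Summing over the classes and using Cauchy–Schwarz proves the claim for $E$, outside probability $4n^{-5}$.

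Both $R$ and $W$ have continuous laws. Their quantiles of orders $k/n$ define $O(n^3)$ sets $E$. Every other $E$ lies between two of these whose probabilities differ by $O(1/n)$. A union bound finishes the proof. ∎

### Proof of Lemma 3.3

We have $Y=y(U)$, where $y(t)=(\rho(u)-\rho(u+t))/\sigma$. By Lemma 3.1,

$$y(0)=0,\qquad ce^{-Ct}\le y'(t)\le C,\qquad Y\le h/\sigma\le C\log n. \tag{a1}$$

Put $K_h(r)=(h/\sigma)^qK(r/h)$, so that $K_h\asymp Y^q$ on $[0,h]$. Let $\hat{\mathbb P}=\mathbb P_n/\zeta(h)$.

Consider $\varphi=K_hY^p$ for $p=0,1,2$. The level sets $\{\varphi>t\}$ are balls. By (a1),

$$\int_0^\infty\mathbb P_h(\varphi>t)^{1/2}\,dt\le C,\qquad\sup\varphi\le C(\log n)^{q+2}.$$

The level sets of $G_b(w-\cdot)$ are intervals of length at most $2b$, and $G_b\le C/b$. Apply Lemma 3.2 to products of these level sets, use the boundedness of $f$, and integrate over both levels. For $b\ge c\delta/n$, we get

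$$\big|(\hat{\mathbb P}-\mathbb P_h)[\varphi\,G_b(w-W)]\big|\le C\sqrt{\frac{\ell_n}{Lb}}+C(\log n)^{q+2}\frac{\ell_n}{Lb}\le Cv. \tag{a2}$$

In the same way, $|(\hat{\mathbb P}-\mathbb P_h)\varphi|\le Cv$.

Let $\bar Y$ and $V$ be the mean and variance of $Y$ under the empirical law weighted by $K_h$. The value $R=0$ corresponds to $Y=h/\sigma$, so weighted least squares gives

$$\Omega=\frac{K_h}{\hat{\mathbb P}K_h}\Big(1+\frac{(h/\sigma-\bar Y)(Y-\bar Y)}V\Big). \tag{a3}$$

Under the population law $\mathbb Q\propto K_h\,d\mathbb P_h$, the density of $U$ is comparable to $y(t)^qe^{-t}$. By (a1), $\mathbb E_hK_h$ and $\operatorname{Var}_{\mathbb Q}Y$ are of order one, and $\mathbb E_{\mathbb Q}Y\le C$. Furthermore,

$$h/\sigma-\mathbb E_{\mathbb Q}Y\ge\mathbb Q(U\le2)\,\rho(u+2)/\sigma\ge c\kappa.$$

For a large enough integer $A\ge3$,

$$y(A)-\mathbb E_{\mathbb Q}Y\ge\mathbb Q(U\le2)\big(y(3)-y(2)\big)-C\int_A^\infty t^{q+1}e^{-t}\,dt\ge c.$$

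The empirical quantities differ from their population versions by $O(v)$, so they satisfy the same bounds.

Now (a3) gives (iii) and the bound on $|\Omega|$. It also shows that $\Omega$ is a combination of $K_h$ and $K_hY$ with coefficients $O(\kappa)$. Then (a2) gives (i), and $\hat{\mathbb P}\Omega=1$ gives the rest of (ii). ∎

### Proof of Lemma 3.4

Under (A1F), $|g(Z)-g(z)|\le h^\varpi\le C\sigma^\varpi$ on the ball, which is enough. Assume (A1G).

*Step 1: reductions.* The function $g_1(x)=\inf_{x'}\{g(x')+\sigma^{\varpi-1}\|x-x'\|\}$ is $\sigma^{\varpi-1}$-Lipschitz, and $g-\sigma^\varpi\le g_1\le g$. It therefore suffices to treat $\varpi=1$. By approximation, we may assume that $g$ is smooth, depends on finitely many coordinates, and has $\|\nabla g\|\le1$.

*Step 2: a Poincaré inequality.* Put

$$X=Z-z,\qquad Q=\|X\|^2,\qquad\tau=h\sigma\asymp h^2/u,\qquad T=1+(h^2-Q)/\tau.$$

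On the ball, $T\asymp1+Y$. Also $\{T>0\}\subset\{R\le h+\sigma\}$, and $\zeta(h+\sigma)\le C\zeta(h)$ by Lemma 3.1. Hence $\mathbb E[T^k;T>0]\asymp\zeta(h)$ for each $k\ge0$. The probability $d\nu\propto T_+^{p+1}d\mathbb P$ therefore satisfies

$$\mathbb E_\nu T\le C,\qquad T^{p+1}\,d\mathbb P_h\le C\,d\nu. \tag{a4}$$

We use the Brascamp–Lieb inequality [19]. It states that for a density proportional to $e^{-\Psi}$ on an open convex subset of $\mathbb R^k$, with $\Psi''$ positive definite,

$$\operatorname{Var}F\le\mathbb E\langle(\Psi'')^{-1}\nabla F,\nabla F\rangle.$$

Truncate $Q$ to finitely many coordinates. The potential of the resulting measure satisfies $\Psi''\ge\Gamma^{-1}+2(\tau T)^{-1}I$. Letting the number of coordinates grow, we obtain for smooth $F$ depending on finitely many coordinates

$$\operatorname{Var}_\nu F\le\min\big\{\mathbb E_\nu[\tau T\|\nabla F\|^2],\ \mathbb E_\nu\|\Gamma^{1/2}\nabla F\|^2\big\}. \tag{a5}$$

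Let $\Pi$ be the projection on $e_1,\dots,e_J$, where $J=\lceil A_1u\rceil$ and $A_1$ is a large constant. Define

$$D_1=2\|\Pi X\|^2,\qquad D_2=\langle Z,\Gamma^{-1}\Pi X\rangle-J.$$

On the support of $\nu$, we have $\|\nabla D_1\|\le Ch$ and

$$\|\Gamma^{1/2}\nabla D_2\|^2=\|\Gamma^{-1/2}\Pi(2X+z)\|^2\le Ch^2/\lambda_J+2\sum_{k\le J}\xi_k^2\le Cu.$$

Put $g_0=g-\mathbb E_hg$. By (a4), $(\mathbb E_hg-\mathbb E_\nu g)^2\le C\operatorname{Var}_\nu g$. Thus (a5) gives

$$\mathbb E_\nu g_0^2\le C\tau,\qquad\operatorname{Var}_\nu D_1\le C\tau h^2,\qquad\operatorname{Var}_\nu D_2\le Ch^2/\tau. \tag{a6}$$

*Step 3: the means.* For Lipschitz $F$ with bounded support, Gaussian integration by parts in the first $J$ coordinates gives

$$\mathbb E\langle\nabla F,\Pi X\rangle=\mathbb E[FD_2]. \tag{a7}$$

The variables $\|\Pi X\|^2$ and $\|(I-\Pi)X\|^2$ are independent. Conditioning their sum to be at most $h^2$ can only decrease the mean of the second. Hence, for $A_1$ large,

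$$\mathbb E_h\|(I-\Pi)X\|^2\le\sum_{k>J}\lambda_k(1+\xi_k^2)\le CJ^{-2H}\le h^2/4.$$

Since $\mathbb E_hQ\ge h^2-C\tau\ge h^2/2$, we get $\mathbb E_hD_1\ge h^2/2$. It follows that $\mathbb E[T^kD_1;T>0]\asymp h^2\zeta(h)$ for each $k\ge0$. Applying (a7) to $F=T_+^{p+1}$ now shows that

$$\bar D_1:=\mathbb E_\nu D_1\asymp h^2,\qquad -\bar D_2:=-\mathbb E_\nu D_2\asymp h^2/\tau.$$

Thus $\beta=-\bar D_2/\bar D_1\asymp1/\tau$.

*Step 4: the covariance.* Regard $\varphi$ as a function of $Q\in[0,h^2]$. Let $\bar\varphi$ be its average for the weight $e^{\beta t}dt$ on this interval, so $|\bar\varphi|\le C$. Define

$$\psi(Q)=\int_0^Qe^{-\beta(Q-t)}(\varphi(t)-\bar\varphi)\,dt\quad(Q\le h^2),$$

and $\psi=0$ beyond $h^2$. The choice of $\bar\varphi$ makes $\psi(h^2)=0$, so $\psi$ is Lipschitz. On the ball,

$$\psi'+\beta\psi=\varphi-\bar\varphi,\qquad|\psi|\le C\tau T^p,\qquad|\psi'|\le CT^p.$$

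Apply (a7) to $F=g_0\psi(Q)$ and rearrange:

$$\bar D_1\operatorname{Cov}_h(g,\varphi)=-\mathbb E_h[\psi\langle\nabla g,\Pi X\rangle]-\mathbb E_h[g_0\psi'(D_1-\bar D_1)]+\mathbb E_h[g_0\psi(D_2-\bar D_2)].$$

The first term is $O(\tau h)$. By (a4), (a6) and Cauchy–Schwarz under $\nu$, the other two are also $O(\tau h)$. Dividing by $\bar D_1\asymp h^2$ gives the bound $C\tau/h=C\sigma$. ∎

### Proof of Lemma 3.5

We first record a bound obtained by the grouping argument of Montgomery-Smith [20]. Let $\epsilon_i$ be independent random signs, and suppose that at least $m$ of the numbers $|\alpha_i|$ are at least $\alpha>0$. For every real $x$ and every integer $1\le k\le m$,

$$\mathbb P\Big(\Big|x+\sum_i\epsilon_i\alpha_i\Big|\ge\tfrac\alpha2\sqrt{mk}\Big)\ge\tfrac12\,24^{-k}. \tag{a8}$$

To see this, assume $x\ge0$ and split the $m$ large coefficients into $k$ groups of size at least $m/2k$. By the Paley–Zygmund inequality and symmetry, each group sum is at least $\frac\alpha2\sqrt{m/k}$ with probability at least $1/24$. The remaining sum is nonnegative with probability at least $1/2$.

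Fix $(L,\delta)$. On $I'=[w_N-1,w_N]$ and $I''=(w_N,w_N+1]$, we have $f(w|x)=c_0$ for every $x$. Put $b_0=\delta/(c_0n)$. In the interior of $I'$, choose at least $cn^{\eta/8}$ disjoint intervals $[t_i-b_0,t_i+b_0]$. By (3.3) and Lemmas 3.2 and 3.3(iii), the following two events contain $\mathcal E_n$:

- at least $cL$ sites have $\omega_{\mathbf i}\ge c/L$;
- $b_0/4\le b_\delta(t_i)\le b_0$ for all $i$.

The first depends only on the curves, and the second only on the unordered responses. We work on their intersection.

Using only the curves, pair $\lceil cL\rceil$ of these sites with distinct sites of weight zero. Call a pair *active* if one of its responses lies in $I'$ and the other in $I''$. Choose $c_1>0$ such that $G\ge c$ on $[-4c_1,4c_1]$.

Given the curves, the number of active pairs with a response in $[t_i-c_1b_0,t_i+c_1b_0]$ is binomial, with mean of order $L\delta/n\ge n^\eta$. Outside probability $n\exp(-cn^\eta)$, it is at least $m=\lfloor cL\delta/n\rfloor$ for every $i$.

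Now condition on everything except the order of the two responses within each active pair. Since $f=c_0$ on $I'\cup I''$, these orders are independent fair signs. The bandwidths and weights are fixed by the conditioning. Each active pair affects at most one $\tilde f(t_i|z)$, so these variables are conditionally independent.

Each $\tilde f(t_i|z)-c_0$ has the form in (a8), with $\alpha=cn/(L\delta)$. Take $k=\lfloor\eta\log n/(16\log24)\rfloor$. Then $|\tilde f(t_i|z)-c_0|\ge cv$ with conditional probability at least $\frac12n^{-\eta/16}$. The probability that this fails for all $i$ is at most $\exp(-cn^{\eta/16})$. A union bound over at most $n^2$ pairs $(L,\delta)$ completes the proof. ∎

### Proof of Theorem 3.3

*(a)* Under (A1G) with $\varpi_1\le1/(1+H)$, the bound is trivial. In the other cases, (A5) gives

$$c|\tilde\theta-\theta|^j\le|\tilde f-f|(\theta|z)+|\tilde f-f|(\tilde\theta|z). \tag{a9}$$

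Since $f(\theta|z)>0$, (A1) and (A2) bound the marginal density of $W$ below near $\theta$. For small $\eta_0$ and large $n$, Theorem 3.1 and (a9) put $\tilde\theta$ in the interior of that region. There (3.3) gives $b_\delta\le C\delta/n$. Substituting (3.4) into (a9) proves the claim, because $\kappa v=o(s_L^j)$ under (A1G).

*(b)* Take $\mathcal S=[-4N-2,4N+2]$ and $f_0(w)\propto e^{-w^j}$. Let $l(m)\in\{0,\dots,N-1\}$ be the residue of $m$ modulo $N$. With a constant $A_2$ to be chosen, put

$$\pi_m(w)=\pi\Big(\frac w{s(m)}-w_{l(m)}\Big)-\pi\Big(\frac w{s(m)}+w_{l(m)}\Big),$$

$$f(w|x)=f_0(w)+A_2\sum_{m\ge m_0}a_m(d(x,z))\,\pi_m(w).$$

At most one term is present for each $x$. That term has integral zero and is supported in $2s(m)\le|w|\le(4N+2)s(m)$. Since $\sigma(m)^{\varpi_1}=o(s(m)^j)$, its size is $o(s(m)^j)$ and its derivative is $o(s(m)^{j-1})$. On the same set, $|f_0'|\ge cs(m)^{j-1}$.

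For any $A_2$ we may therefore choose $m_0$ so large that each $f(\cdot|x)$ is a smooth, strictly unimodal density with mode $0$, and $f(\cdot|x)\ge f_0/2$. Conditions (A2) and (A5) hold.

Write $s=s(m^*)\asymp s_L$. For small $\eta_0$, the restriction on $\delta$ and (3.3) give $b=b_\delta(w)\le s/4$ on $\mathcal S$. By Lemma 3.3,

$$\tilde f(w|z)=(f_0*G_b)(w)+A_2\sum_m\mathbb E_h[\Omega a_m]\,(\pi_m*G_b)(w)+O(\kappa v). \tag{a10}$$

Below, $o(\cdot)$ is uniform as $n\to\infty$ and $\eta_0\to0$. In particular, $\kappa v=o(s^j)$.

First take $w^*=w_{l(m^*)}s$. By (3.5), the terms with $m\le m^*-N$ vanish, and those with $m>m^*$ are nonnegative. For $m^*-N<m<m^*$, we have $l(m)\ne l(m^*)$ and $s(m)/s\to1$, so $\pi_m$ vanishes on the window around $w^*$. On that window, $\pi_{m^*}=1$. Since $\kappa\sigma^{\varpi_1}\ge cs^j$,

$$\tilde f(w^*|z)\ge f_0(0)+(cA_2-C)s^j-o(s^j),$$

where $c$ and $C$ do not depend on $A_2$ or $m_0$. Choose $A_2$ so that $cA_2-C\ge1$.

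Now take $|w|\le s/4$. A term of (a10) can contribute only if $s(m)\le s/4$. This is impossible if $s\equiv1$, and otherwise requires $m\ge(1+c)u$. By Lemma 3.3(ii) and the exponential law of $U$, these terms total $O(u^Ce^{-cu})=o(s^j)$. Thus

$$\tilde f(w|z)\le f_0(0)+o(s^j)<\tilde f(w^*|z).$$

Every maximizer therefore satisfies $|\tilde\theta(z)|>s/4$, while $\theta(z)=0$. ∎
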